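# A Parameter-Robust Matching Preconditioner for Neumann Boundary Control of Time-Dependent Convection–Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Schur complement approximation for the all-at-once solution of Neumann boundary control problems for the heat and convection–diffusion equations, with observation on the whole domain and no inequality constraints. Like the matching preconditioners for distributed control, it costs one forward and one backward sweep in time. The new ingredient is a reaction term proportional to the inverse square of the distance to the control boundary. For quasi-uniform finite elements on Lipschitz polygons and polyhedra, we prove eigenvalue bounds independent of the mesh-size, the time step, and the regularization parameter $\beta$, in the range $\beta\epsilon^2\le1$, where $\epsilon$ is the diffusion coefficient. The time discretization may be Crank–Nicolson, or a Gauss or Radau IIA method of any fixed order. The wind is steady, Lipschitz, divergence-free, and tangential to the Neumann boundary. If it vanishes on the control boundary, the bounds are also independent of $\epsilon$. The same holds for enclosed flows controlled on whole faces, provided the mesh Péclet number at those faces stays bounded. For the heat equation with pure Neumann conditions, we also prove that no matching term confined to a thin layer at the control boundary is robust. This includes the established choice.

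## 1. Introduction

For distributed control of parabolic equations, the matching strategy of Pearson, Stoll, and Wathen [19, 20] approximates the Schur complement with eigenvalues in $[\frac12,1]$, at the price of two sweeps with a shifted state operator. Leveque and Pearson [14] obtained this bound for Crank–Nicolson discretizations of heat and convection–diffusion control, and parallel-in-time variants have followed [7, 15]. They name boundary control as future work, and suggest that higher-order time-stepping should be within reach.

Boundary control has lacked a comparable theorem. The control now contributes a boundary mass matrix $\beta^{-1}M_\Gamma$ to the Schur complement. Dropping this term [21] loses robustness in $\beta$. Matching it by a shift $\sqrt{h/\beta}\,M_\Gamma$ was proposed in [19], but without uniform two-sided bounds. Wang, Zhang, and Chen [22] report growing iteration numbers for that choice, and the eigenvalue interval of their own preconditioner for Poisson control depends on both $h$ and $\beta$. A different line of work [2, 17, 18] is robust for limited observation, including boundary observation. It keeps the Schur complement as an operator of fourth order in space, and in [18] each application requires one fourth-order spline problem per temporal degree of freedom.

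We show that two ordinary second-order sweeps suffice. With $\delta$ the distance to the control boundary, we add to the shift of [19] the reaction coefficient

$$
\frac{2\epsilon}{(\delta+\ell)^2},\qquad \ell=\max\{h,(\beta\epsilon^2)^{1/3}\}.
$$

For quasi-uniform meshes and $\beta\epsilon^2\le1$, the resulting approximation is spectrally equivalent to the Schur complement, uniformly in $h$, $\beta$, and the time steps (Theorem 4.7). The dependence on the wind and on $\epsilon$ is described by Assumption 1. No convexity or elliptic regularity is needed, and the control may act on only part of the boundary. To our knowledge, this is the first such result for parabolic boundary control.

One eigenvalue bound is a discrete form of the separation estimates of Everitt and Giertz [6] and Davies [4] for Schrödinger operators. The other is a fully discrete parabolic inequality of Hardy–Rellich type. We derive it from Runge approximation, using the duality argument of Lax [13] and Malgrange [16]. The time discretization enters that derivation only through the contraction semigroup generated by its matrix.

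Section 2 describes the problem and its spatial discretization, and Section 3 the time discretizations. In Section 4 we show why the established shift fails, and then derive and analyze the new approximation. Section 5 treats inexact solves and computational cost.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polygon or polyhedron, with $\partial\Omega=\partial\Omega_D\cup\partial\Omega_N$. The Dirichlet part may be empty. The control boundary $\Gamma\subset\overline{\partial\Omega_N}$ is a nonempty finite union of closed $(d-1)$-dimensional simplices. We consider

$$
\min_{y,u}\ \frac12\int_0^{t_f}\!\!\int_\Omega|y-\widehat y|^2+\frac\beta2\int_0^{t_f}\!\!\int_\Gamma|u|^2
$$

subject to $y(\cdot,0)=y_0$ and

$$
\begin{aligned}
\partial_ty-\epsilon\Delta y+\mathbf w\cdot\nabla y&=f_0&&\text{in }\Omega, &\qquad y&=0&&\text{on }\partial\Omega_D,\\
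\epsilon\,\partial_ny&=u&&\text{on }\Gamma, &\epsilon\,\partial_ny&=0&&\text{on }\partial\Omega_N\setminus\Gamma.
\end{aligned}
$$

Throughout, $\beta\epsilon^2\le1$. We write $\delta(x)=\operatorname{dist}(x,\Gamma)$ and $\Omega(r)=\{x\in\Omega:\delta(x)<r\}$.

### 2.1. Discretization matrices and stabilization

We use a shape-regular, quasi-uniform mesh of simplices or parallelotopes that resolves $\Gamma$ and $\partial\Omega_D$, with largest diameter $h\le1$. Let $V_h$ be the continuous Lagrange space of a fixed degree, vanishing on $\partial\Omega_D$, with nodal basis $\{\phi_i\}_{i=1}^{n_x}$. Controls are traces of $V_h$ on $\Gamma$. The mass matrices on $\Omega$ and $\Gamma$ are $M$ and $M_\Gamma$, and $L$ is the matrix of

$$
a(y,v)=\epsilon(\nabla y,\nabla v)+(\mathbf w\cdot\nabla y,v)+s(y,v).
$$

The optional term $s=\sum_{\mathtt P}s_{\mathtt P}$ is the local projection stabilization [1] used in [14]:

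$$
s_{\mathtt P}(y,v)=\gamma_{\mathtt P}\int_{\mathtt P}(I-\pi_{\mathtt P})(\mathbf w\cdot\nabla y)\,(I-\pi_{\mathtt P})(\mathbf w\cdot\nabla v).
$$

The patches $\mathtt P$ are non-overlapping, face-connected unions of boundedly many elements, and $\pi_{\mathtt P}$ takes the mean. We require $0\le\gamma_{\mathtt P}\le Ch/|\mathbf w|_{\mathtt P}$, where $|\mathbf w|_{\mathtt P}$ is the maximum of $|\mathbf w|$ on $\mathtt P$. (In [14] the value at the centroid is used instead.)

**Assumption 1.** The wind is independent of time, with $\nabla\cdot\mathbf w=0$ in $\Omega$ and $\mathbf w\cdot\mathbf n=0$ on $\partial\Omega_N$. There are a number $G\ge0$ and a field $\mathbf b$ such that $\mathbf w$ and $\mathbf b$ are $G$-Lipschitz on $\mathbb R^d$, the flow of $\mathbf b$ maps $\Omega$ onto $\Omega$ and $\Gamma$ onto $\Gamma$, and

$$
|\mathbf w-\mathbf b|\le G\delta+\sqrt{G\epsilon}\quad\text{in }\Omega .
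$$

We set $\mathrm{Pe}=h\max_\Gamma|\mathbf b|/\epsilon$.

The first sentence is the hypothesis of [14]. For a Lipschitz wind satisfying it, the rest serves only to track constants, as the following cases show.

| | Wind | $\mathbf b$ | $G$ | $\mathrm{Pe}$ |
|---|---|---|---|---|
| (a) | $\mathbf w=0$ | $0$ | $0$ | $0$ |
| (b) | $\mathbf w=0$ on $\Gamma$ | $0$ | $\operatorname{Lip}\mathbf w$ | $0$ |
| (c) | $\mathbf w\cdot\mathbf n=0$ on $\partial\Omega$, and $\Gamma$ is a union of whole faces | $\mathbf w$ | $\operatorname{Lip}\mathbf w$ | $h\max_\Gamma\lvert\mathbf w\rvert/\epsilon$ |
| (d) | arbitrary | $0$ | $\max\{\operatorname{Lip}\mathbf w,\lVert\mathbf w\rVert_\infty^2/\epsilon\}$ | $0$ |

In case (c), continuity makes $\mathbf w$ tangent to the edges and zero at the vertices, so its flow preserves each face. The recirculating wind of [14] is of this type.

We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on the geometry, the polynomial degree, the mesh and stabilization constants, the numbers $c,c'$ in (4.4), and an upper bound for $\mathrm{Pe}$. Since $|\mathbf b|\le\epsilon\,\mathrm{Pe}/h+G\delta$ and $2\sqrt{G\epsilon}\le\epsilon/h+Gh$, we have

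$$
|\mathbf w|\lesssim\epsilon/h+G(\delta+h).\tag{2.1}
$$

The oscillation of $\mathbf w$ on a patch is $\lesssim\min\{|\mathbf w|_{\mathtt P},Gh\}$. Hence, for $z\in H^1(\mathtt P)$ and any constant vector $\mathbf k$,

$$
s_{\mathtt P}(z,z)\lesssim h|\mathbf w|_{\mathtt P}\|\nabla z-\mathbf k\|_{\mathtt P}^2+Gh^2\|\mathbf k\|_{\mathtt P}^2.\tag{2.2}
$$

## 3. First-Order Optimality Conditions and Discretizations in Time

The gradient equation gives $u=p/\beta$ on $\Gamma$, where $p$ is the adjoint variable. After eliminating $u$, the schemes below all lead to systems with matrix

$$
\mathcal A=\begin{bmatrix}I\otimes M&\mathcal B^\top\\ \mathcal B&-\beta^{-1}I\otimes M_\Gamma\end{bmatrix},\qquad\mathcal B=D\otimes M+I\otimes L,\tag{3.1}
$$

where $D\in\mathbb R^{n\times n}$ represents $\partial_t$ with zero initial value. We call a real matrix *accretive* if its symmetric part is positive semi-definite.

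**Assumption 2.** The matrix $D$ is accretive. There is a number $t_*$ such that $\|(D\otimes I+I\otimes R)^{-1}\|_2\le t_*$ for every accretive matrix $R$.

Both assumptions are unchanged when $(D,\mathbf w,\mathbf b)$ is replaced by $(D^\top,-\mathbf w,-\mathbf b)$.

### 3.1. Crank–Nicolson discretization

Let $\tau=t_f/n$, let $Z$ be the $n\times n$ lower shift, and put $T=(I+Z)\otimes I$. The Crank–Nicolson state operator is

$$
(I-Z)\otimes M+\tfrac\tau2(I+Z)\otimes L=\tfrac\tau2\,\mathcal BT,\qquad D=\tfrac2\tau(I-Z)(I+Z)^{-1}.\tag{3.2}
$$

Replace $M$ by $M_\Gamma$ in the control term of [14]. The symmetrized matrix derived there becomes

$$
\tfrac\tau2\operatorname{diag}(T^\top,T)\,\mathcal A\,\operatorname{diag}(T,T^\top).
$$

Preconditioners for (3.1) therefore transfer to it by congruence. For $x=(I+Z)v$ we have $x^\top Dx=\frac2\tau v_n^2\ge0$, so $D$ is accretive. It is also the matrix of the one-stage Gauss method, so the bound on $t_*$ is a special case of what follows.

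### 3.2. Higher-order discretizations

Consider an algebraically stable Runge–Kutta method with weights $\mathsf b_i>0$, whose coefficient matrix $\mathsf A$ has its spectrum in the open right half-plane. The Gauss and Radau IIA methods qualify [8]. Allow arbitrary steps $\tau_j$, and discretize the cost functional by the stage quadrature. Let $D$ map stage values $Y$ to stage derivatives $K$, for $y^0=0$. After scaling by $(\tau_j\mathsf b_i)^{1/2}$, the discrete optimality system has the form (3.1).

Algebraic stability gives

$$
|y^j|^2-|y^{j-1}|^2\le2\tau_j\sum_i\mathsf b_i\,Y_i^j\cdot K_i^j .
$$

Summing over $j$ shows that $D$ is accretive. Now suppose $K+RY=F$ with $R$ accretive. In the quadrature norm, the same inequality gives $\max_j|y^j|^2\le2\|Y\|\|F\|$. The matrix version of von Neumann's inequality [8, Sec. V.7] gives

$$
\|(I+\tau_j\mathsf A\otimes R)^{-1}\|\le\sup_{\operatorname{Re}z\ge0}\|(I+z\mathsf A)^{-1}\|<\infty .
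$$

Hence $|Y^j|\le C(|y^{j-1}|+\tau_j|F^j|)$, and

$$
\|Y\|\le C\sqrt{t_f\|Y\|\|F\|}+Ct_f\|F\|.
$$

Thus Assumption 2 holds with $t_*\le Ct_f$, where $C$ depends only on the method.

## 4. Preconditioning Approach

### 4.1. Saddle-point systems

The Schur complement of (3.1) is

$$
S=\mathcal B(I\otimes M)^{-1}\mathcal B^\top+\beta^{-1}I\otimes M_\Gamma .
$$

Preconditioning $\mathcal A$ by $\operatorname{diag}(I\otimes M,S)$ gives eigenvalues in $[-1,\frac{1-\sqrt5}2]\cup[1,\frac{1+\sqrt5}2]$; see, e.g., [14, Sec. 4.1]. The mass matrix is handled by a fixed number of Chebyshev steps. It remains to approximate $S$, and we look for a product

$$
\widehat S=(\mathcal B+\mathcal M)(I\otimes M)^{-1}(\mathcal B+\mathcal M)^\top.\tag{4.1}
$$

We identify coefficient vectors with $\mathbb R^n$-valued finite element functions $p\in V_h^n$, on which $D$ acts pointwise. Unlabeled norms and inner products are those of $L^2(\Omega;\mathbb R^n)$, and a subscript indicates another set of integration. The quadratic form of $S$ involves $\mathcal B^\top$, which is $\mathcal B$ with $(D,\mathbf w)$ replaced by $(D^\top,-\mathbf w)$. We make this replacement in the analysis and keep the old names. Define $\mathcal L$ on $V_h^n$ by

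$$
(\mathcal Lp,v)=(Dp,v)+a(p,v),
$$

and let $X$ be the operator with matrix $(I\otimes M)^{-1}\mathcal M^\top$. The Rayleigh quotient of $\widehat S^{-1}S$ is then

$$
\frac{\|\mathcal Lp\|^2+\beta^{-1}\|p\|_\Gamma^2}{\|(\mathcal L+X)p\|^2}.\tag{4.2}
$$

We will use the standard trace and strip inequality on Lipschitz domains: for $z\in H^1(\Omega)$ and $\alpha>0$,

$$
\|z\|_{\partial\Omega}^2+\alpha^{-1}\|z\|^2_{\{\operatorname{dist}(\cdot,\partial\Omega)\le\alpha\}}\lesssim\|z\|\,(\|z\|+\|\nabla z\|).\tag{4.3}
$$

### 4.2. Matching terms supported near the boundary

The natural choice is to put $\mathcal M$ where the control acts. This cannot be robust, even if $\mathcal M$ is non-symmetric or couples different times.

**Proposition 4.1.** *Let $\mathbf w=0$, $\epsilon=1$, and $\partial\Omega_D=\emptyset$, and use Crank–Nicolson. Let $\alpha\ge h$ be such that some basis function is supported outside $\overline{\Omega(\alpha)}$. Suppose that $\mathcal B+\mathcal M$ is invertible, and that the nonzero rows and columns of $\mathcal M$ all belong to basis functions supported in $\overline{\Omega(\alpha)}$. Then the ratio of the extreme eigenvalues of $\widehat S^{-1}S$ is at least $C^{-1}(\alpha+\beta)^{-1}$, where $C$ depends only on the geometry, the finite element family, and $t_f$.*

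*Proof.* In this proof, constants may depend on $t_f$. The quotient (4.2) equals $1$ for a basis function supported outside $\overline{\Omega(\alpha)}$. It therefore suffices to bound the largest eigenvalue $\lambda\ge1$ from below.

Choose a unit vector $u\in\mathbb R^n$ with $|D^{-\top}u|=\|D^{-1}\|_2$. The inverse of the matrix in (3.2) maps $(1,\dots,1)$ to the midpoints of the time intervals, so $\|D^{-1}\|_2\ge t_f/2$. Define $y\in V_h^n$ by $(\mathcal Lv,y)=(v,u)_\Gamma$ for all $v\in V_h^n$.

Constant test functions give $\int_\Omega y=|\Gamma|D^{-\top}u$, so $\|y\|\gtrsim1$. Taking $v=y$ gives $\|\nabla y\|\lesssim1+\|y\|\lesssim\|y\|$. Let $y_\alpha$ retain only the coefficients of $y$ whose basis functions are supported in $\overline{\Omega(\alpha)}$. By (4.3),

$$
\|y_\alpha\|\lesssim\|y\|_{\Omega(\alpha)}\lesssim\sqrt\alpha\,\|y\|.
$$

Now let $p=(\mathcal L+X)^{-1}y$. By (4.2), $\|p\|_\Gamma\le\sqrt{\beta\lambda}\,\|y\|$ and $\|Xp\|\le2\sqrt\lambda\,\|y\|$. Consequently

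$$
\|y\|^2=(p,u)_\Gamma+(Xp,y_\alpha)\lesssim\sqrt\lambda\,(\sqrt\beta+\sqrt\alpha)\,\|y\|^2.\qquad\square
$$

For the shift $\sqrt{h/\beta}\,I\otimes M_\Gamma$, the ratio is thus at least of order $1/(h+\beta)$. Replacing the middle factor of (4.1) by a spectrally equivalent matrix changes only the constant.

### 4.3. Approximation of the Schur complement

For small $\beta$, a bounded numerator in (4.2) forces $p\approx0$ on $\Gamma$, in addition to the natural condition $\partial_np=0$. One then expects $p$ to behave like $\delta^2$, which is annihilated by $-\partial_\delta^2+2/\delta^2$. This suggests the following definition. Let

$$
\ell=\max\{h,(\beta\epsilon^2)^{1/3}\},\qquad\rho=\delta+\ell,\qquad\frac{c\,\epsilon}{\rho^2}\le\Phi\le\frac{c'\epsilon}{\rho^2},\quad1<c\le c'.\tag{4.4}
$$

For example, $\Phi$ may be $2\epsilon/\rho^2$ or its elementwise maximum. In (4.1) we take

$$
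\mathcal M=I\otimes\Big(M_\Phi+\sqrt{h/\beta}\,M_\Gamma\Big),\qquad(M_\Phi)_{ij}=\int_\Omega\Phi\,\phi_i\phi_j.\tag{4.5}
$$

The matrix $\mathcal B+\mathcal M$ has a positive definite symmetric part, so $\widehat S$ is positive definite. Applying $\widehat S^{-1}$ requires one forward and one backward sweep, with an added reaction term and a Robin condition.

Let $\Pi$ be the $L^2$-projection onto $V_h$. Then $X=X_1+X_2$, where

$$
X_1p=\Pi(\Phi p),\qquad(X_2p,v)=\sqrt{h/\beta}\,(p,v)_\Gamma .
$$

We need some finite element facts for positive weights satisfying $\sigma(x)\lesssim(1+|x-x'|/h)^{10}\sigma(x')$. All weights to which we apply them have this property uniformly in the parameters. On quasi-uniform meshes, the exponential decay of $\Pi$ [5] gives $\|\sigma\Pi z\|\lesssim\|\sigma z\|$. Elementwise inverse estimates give

$$
h\|\sigma\nabla v\|+h^{1/2}\|\sigma v\|_\Gamma\lesssim\|\sigma v\|\qquad(v\in V_h).
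$$

Let $z\in H^1(\Omega)$ be continuous on $\overline\Omega$ and zero on $\partial\Omega_D$, with nodal interpolant $I_hz$. Writing $e=\Pi z-z=(\Pi-I)(z-I_hz)$, we obtain

$$
\|\sigma e\|+h\|\sigma\nabla e\|+h^{1/2}\|\sigma e\|_\Gamma\lesssim\|\sigma(z-I_hz)\|+h\|\sigma\nabla(z-I_hz)\|.\tag{4.6}
$$

We also have

$$
\beta^{-1/2}\|p\|_\Gamma\lesssim\|X_2p\|\le\|(1+\delta/h)^2X_2p\|\lesssim\beta^{-1/2}\|p\|_\Gamma.\tag{4.7}
$$

For the first inequality, test $X_2p$ with the function that agrees with $p$ at the nodes on $\Gamma$ and vanishes at all others. Its norm is $\lesssim h^{1/2}\|p\|_\Gamma$. For the last, test with $\Pi(\sigma^2X_2p)$, where $\sigma=(1+\delta/h)^2$, and use the inverse estimate and the stability of $\Pi$ with weight $\sigma^{-1}$.

### 4.4. A weighted energy inequality

Let $\Lambda\ge1$ be an auxiliary parameter, used only in the proofs. Until it is fixed, implied constants do not depend on it. Let $\tilde\rho$ be $2\Lambda\ell$ plus the mollification of $\delta$ with radius $\Lambda\ell$. Then

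$$
\rho\le\delta+\Lambda\ell\le\tilde\rho\le\delta+3\Lambda\ell\le3\Lambda\rho,\qquad|\nabla\tilde\rho|\le1,\qquad|\nabla^2\tilde\rho|\lesssim(\Lambda\ell)^{-1}.
$$

The flow of $\mathbf b$ preserves $\Gamma$ and is $e^{G|t|}$-Lipschitz, so $|\mathbf b\cdot\nabla\delta|\le G\delta$ almost everywhere. Mollifying, and using Assumption 1, gives

$$
|\mathbf w\cdot\nabla\tilde\rho|\lesssim G\tilde\rho+\sqrt{G\epsilon}.\tag{4.8}
$$

For $p\in V_h^n$, put

$$
\omega=\tilde\rho^{-2},\quad v=\Pi(\omega p),\quad e=v-\omega p,\quad m_0=\|\tilde\rho^{-2}p\|,\quad m_1=\|\tilde\rho^{-1}\nabla p\|,\quad m^2=m_0^2+m_1^2,
$$

and $U=\tilde\rho^{-3}\big(|\nabla p|+(\Lambda\ell)^{-1}|p|\big)$.

We estimate $e$ by the usual superapproximation argument. On an element, write $\omega=\omega_0+l+O(h^2\max|\nabla^2\omega|)$, with $\omega_0$ constant and $l$ affine and zero at one point. If $\bar p$ is the mean of $p$, then $I_h$ reproduces $\omega_0p+l\bar p$. Since $|\nabla\omega|\lesssim\tilde\rho^{-3}$ and $|\nabla^2\omega|\lesssim\tilde\rho^{-3}(\Lambda\ell)^{-1}$, estimating the remainder and applying (4.6) gives

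$$
\|\sigma e\|+h\|\sigma\nabla e\|+h^{1/2}\|\sigma e\|_\Gamma\lesssim h^2\|\sigma U\|.\tag{4.9}
$$

The inverse estimate and the bound $\tilde\rho\ge\Lambda h$ give, respectively,

$$
h\|\sigma U\|\lesssim\|\sigma\tilde\rho^{-3}p\|,\qquad h\|\tilde\rho U\|\lesssim\Lambda^{-1}m.\tag{4.10}
$$

**Lemma 4.2.** *With this notation,*

$$
(\mathcal Lp,v)\ge\epsilon(m_1^2-2m_0m_1)-C\Lambda^{-1}\epsilon m^2-C\Lambda G\|p\|m_0 .
$$

*Proof.* We bound each term of $(\mathcal Lp,v)$, using $\|\tilde\rho^{-1}p\|^2\le\|p\|m_0$.

*Time derivative.* Since $Dp\in V_h^n$, we have $(Dp,v)=\int_\Omega\omega\,Dp\cdot p\ge0$.

*Diffusion.* As $|\nabla\omega|\le2\tilde\rho^{-3}$, we have $(\nabla p,\nabla(\omega p))\ge m_1^2-2m_0m_1$. By (4.9) and (4.10), $|(\nabla p,\nabla e)|\lesssim\Lambda^{-1}m^2$.

*Convection.* Integration by parts produces no boundary term, so (4.8) gives

$$
|(\mathbf w\cdot\nabla p,\omega p)|=\Big|\int_\Omega\tilde\rho^{-3}(\mathbf w\cdot\nabla\tilde\rho)|p|^2\Big|\lesssim\Lambda^{-1}\epsilon m_0^2+\Lambda G\|\tilde\rho^{-1}p\|^2 .
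$$

By (2.1), (4.9), (4.10), and the inverse estimate $hm_1\lesssim\|\tilde\rho^{-1}p\|$,

$$
|(\mathbf w\cdot\nabla p,e)|\lesssim\epsilon h^{-1}m_1\|\tilde\rho e\|+Gm_1\|\tilde\rho^2e\|\lesssim\Lambda^{-1}\epsilon m^2+G\|\tilde\rho^{-1}p\|^2 .
$$

*Stabilization.* Fix a point $x_{\mathtt P}$ in each patch, and let $z=v-\omega(x_{\mathtt P})p$. Completing the square gives

$$
s_{\mathtt P}(p,v)\ge-s_{\mathtt P}(z,z)/(4\omega(x_{\mathtt P})).
$$

Apply (2.2) with $\mathbf k=\bar p\otimes\nabla\omega(x_{\mathtt P})$, where $\bar p$ is the patch mean. We have

$$
\|\nabla z-\mathbf k\|_{\mathtt P}\lesssim\|\nabla e\|_{\mathtt P}+h\|U\|_{\mathtt P},\qquad\|\mathbf k\|_{\mathtt P}\lesssim\|\tilde\rho^{-3}p\|_{\mathtt P},\qquad h|\mathbf w|\lesssim\epsilon+G\tilde\rho^2 .
$$

Summing over the patches and using (4.9) and (4.10),

$$
-s(p,v)\lesssim\epsilon h^2\|\tilde\rho U\|^2+Gh^2\|\tilde\rho^2U\|^2+Gh^2m_0^2\lesssim\Lambda^{-2}\epsilon m^2+G\|\tilde\rho^{-1}p\|^2.\qquad\square
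$$

Since $(\mathcal Lp,v)=(\mathcal Lp,\omega p)\le\|\mathcal Lp\|m_0$, the lemma yields a Caccioppoli inequality. There is a $\Lambda_0\lesssim1$ such that

$$
\epsilon m\lesssim\epsilon m_0+\|\mathcal Lp\|+\Lambda G\|p\|\qquad(\Lambda\ge\Lambda_0).\tag{4.11}
$$

### 4.5. The upper eigenvalue bound

**Proposition 4.3.** *For all $p\in V_h^n$,*

$$
\|Xp\|+\beta^{-1/2}\|p\|_\Gamma\lesssim F:=\|(\mathcal L+X)p\|+G\|p\|.
$$

*Proof.* Put $m_*=\|\rho^{-1}\tilde\rho^{-1}p\|\ge m_0$ and $E^2=m_*^2+m_1^2$. Then $m\le E$ and

$$
\|\rho^{-2}p\|+\|\rho^{-1}\nabla p\|\lesssim\Lambda E .
$$

We first show that

$$
\beta^{-1/2}\|p\|_\Gamma\lesssim F+\Lambda\epsilon E.\tag{4.12}
$$

If $\ell>h$, then $\beta^{-1/2}=\epsilon\ell^{-3/2}$, and (4.12) follows from (4.3) with $z=(\ell/\rho)^2p$.

If $\ell=h$, we test $(\mathcal L+X)p$ with $X_2p$. The term $(Dp,X_2p)=\sqrt{h/\beta}\,(Dp,p)_\Gamma$ is non-negative. By (2.1), (2.2), and the inverse estimates,

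$$
|a(p,X_2p)|\lesssim\big(\epsilon\|\rho^{-2}p\|+G\|p\|\big)\,\|(1+\delta/h)^2X_2p\|.
$$

Also $\|X_1p\|\lesssim\epsilon\|\rho^{-2}p\|$. With (4.7), these bounds give $\|X_2p\|\lesssim F+\epsilon\|\rho^{-2}p\|$, and hence (4.12).

Next we test with $v$. By (4.9) and (4.10) with $\sigma=\tilde\rho/\rho$,

$$
(X_1p,v)=(\Phi p,\omega p)+(\Phi p,e)\ge(c-C\Lambda^{-1})\,\epsilon m_*^2 .
$$

Taking $\sigma=\tilde\rho$ instead gives $h^{1/2}\|e\|_\Gamma\lesssim h(\Lambda\ell)^{-1}\Lambda^{-1}m\le\Lambda^{-2}E$. By (4.12),

$$
(X_2p,v)\ge\sqrt{h/\beta}\,(p,e)_\Gamma\ge-C\Lambda^{-2}(F+\Lambda\epsilon E)E .
$$

Adding these bounds to Lemma 4.2, and using $((\mathcal L+X)p,v)\le Fm_0$, we find

$$
\epsilon\,(m_1^2-2m_1m_*+c\,m_*^2)\le C\Lambda^{-1}\epsilon E^2+C\Lambda FE .
$$

The quadratic form on the left is positive definite because $c>1$. Fixing $\Lambda$ large enough gives $\epsilon E\lesssim F$. The result now follows from $\|X_1p\|\lesssim\Lambda\epsilon E$, (4.12), and (4.7). $\square$

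### 4.6. The lower eigenvalue bound

We must now bound $\epsilon\|\rho^{-2}p\|$ by the square root of the numerator of (4.2). The idea is that local averages of $p$ can be read off, up to a small error, from $\mathcal Lp$ and from the trace of $p$ on $\Gamma$. The test functions that achieve this come from Runge approximation.

**Lemma 4.4.** *Let $R_0,\eta',\theta'>0$ and $\Psi_0\in C_c^\infty(B(0,\eta'))$. There is a constant $C_1$ with the following property. For every path $\mathcal C\subset B(0,R_0)$ from $0$ to a point $x^*$, there is a function $\Psi\in C^\infty(\mathbb R^d\times[0,1])$ such that:*

1. *$\Psi(\cdot,0)=\Psi_0$ and $\Psi(\cdot,1)=0$;*
2. *$\Psi(\cdot,t)$ is supported within distance $2\eta'$ of $\mathcal C$, and its derivatives up to order two are bounded by $C_1$;*
3. *the norm of $(\partial_t-\Delta)\Psi$ in $L^2\big((\mathbb R^d\setminus B(x^*,2\eta'))\times(0,1)\big)$ is at most $\theta'$.*

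*Proof.* Fix the path. Let $O$ be its open $\eta'$-neighborhood, which is connected and contains $B=B(x^*,\eta')$.

The restrictions of $(\partial_t-\Delta)C_c^\infty(O\times(0,1))$ are dense in $L^2((O\setminus B)\times(0,1))$. Indeed, take a function orthogonal to all of them and extend it by zero to $B\times(0,1)$. It solves the backward heat equation in $O\times(0,1)$, so it is smooth and analytic in $x$. It vanishes on $B$, and hence everywhere.

We can therefore correct $(1-t)\Psi_0$ by an element of $C_c^\infty(O\times(0,1))$ so that the residual outside $B$ has norm at most $\theta'$. The resulting function also serves every path within Hausdorff distance $\eta'$ of $\mathcal C$ whose endpoint is within $\eta'$ of $x^*$. Subsets of a ball are totally bounded in the Hausdorff distance, so finitely many functions serve all paths. This gives $C_1$. $\square$

We also need a geometric fact. There are $r_0\le1$, $\kappa\le\frac12$, and $R_0$, depending only on $\Omega$ and $\Gamma$, with the following property. Suppose that $0<\eta<1$ and $r\le r_0$, and that $x\in\Omega$ satisfies $\delta(x)\le2r$ and $\operatorname{dist}(x,\partial\Omega)\ge\eta r$. Then a path $\mathcal C\subset B(x,R_0r)$ joins $x$ to a point $x^*$, with

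$$
\operatorname{dist}(\mathcal C,\partial\Omega\setminus\Gamma)\ge4\kappa\eta r,\qquad\operatorname{dist}(x^*,\Omega)\ge4\kappa\eta r.\tag{4.13}
$$

To see this, note that $\Gamma$ is a finite union of simplices. Within distance $O(r)$ of $x$ there is thus a ball of radius comparable to $r$, centered on $\Gamma$, that meets $\partial\Omega$ only in $\Gamma$. The concentric ball of half the radius contains an interior and an exterior point, both at distance comparable to $r$ from $\partial\Omega$. Lipschitz domains are uniform domains [10]. So $x$ can be joined to the interior point by a curve of length $O(r)$ that stays at distance $\gtrsim\eta r$ from $\partial\Omega$. Continue along a segment to the exterior point.

For $r>0$, define

$$
\zeta_r=(1+\delta/r)^{-3},\qquad\chi_r=(\delta/r)^{1/4}\zeta_r,\qquad n_r^2=\|\zeta_rp\|^2+r^2\|\zeta_r\nabla p\|^2 .
$$

**Lemma 4.5.** *For every $\theta>0$ there are $\Lambda_\theta$ and $C_\theta$ such that the following holds. If $\Lambda\ge\Lambda_\theta$, $\Lambda h\le r\le r_0$, and $Gr^2\le\Lambda^{-2}\epsilon$, then every $p\in V_h^n$ satisfies*

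$$
\|p\|_{\Omega(r)}\le\theta\,n_r+C_\theta\big(r^2\epsilon^{-1}\|\chi_r\mathcal Lp\|+r^{1/2}\|p\|_\Gamma\big).
$$

*Apart from $\theta$, the numbers $\Lambda_\theta$ and $C_\theta$ depend only on the quantities allowed in $\lesssim$.*

*Proof.* We will choose $\eta$, then $\theta'$, and finally $\Lambda_\theta$.

*Step 1: reduction to local averages.* Take a lattice of cubes of side $\eta r$. Keep the cubes $Q_i$ that meet $\Omega(r)$ and whose centers $x_i$ lie in $\Omega$, at distance at least $\eta r$ from $\partial\Omega$. These cubes lie in $\Omega(3r)$, and $\delta(x_i)\le2r$. The rest of $\Omega(r)$ is within $2\eta r$ of $\partial\Omega$. By (4.3) with $z=\zeta_rp$, the norm of $p$ on that remainder is $\lesssim\eta^{1/2}n_r$.

Let $\eta'=\kappa\eta$, and let $\Psi_0$ be a standard mollifier of radius $\eta'$. Define

$$
\mu_i=r^{-d/2}\int_\Omega p(x)\,\Psi_0\Big(\frac{x-x_i}r\Big)dx\in\mathbb R^n,\qquad|\mu|^2=\sum_i|\mu_i|^2 .
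$$

Poincaré's inequality on each cube gives

$$
\|p\|_{\Omega(r)}\lesssim\eta^{1/2}n_r+|\mu|.\tag{4.14}
$$

We may assume $\mu\ne0$.

*Step 2: the test function.* For each $x_i$, take a path $\mathcal C_i$ satisfying (4.13). Let $\Psi_i$ be given by Lemma 4.4 for the path $(\mathcal C_i-x_i)/r$. Let $\Theta_t$ be the flow of $-\mathbf b$, and put $t_r=r^2/\epsilon$. For $0\le t\le t_r$, set

$$
\psi_i(x,t)=r^{-d/2}\Psi_i\Big(\frac{x-\Theta_tx_i}r,\frac t{t_r}\Big),\qquad\psi=|\mu|^{-1}\sum_i\mu_i\psi_i .
$$

Then $(p,\psi(0))=|\mu|$ and $\psi(t_r)=0$.

We have $Gt_r\le\Lambda^{-2}$ and

$$
|\Theta_tx-\Theta_tx_i-(x-x_i)|\le(e^{Gt}-1)|x-x_i|.
$$

The flow preserves $\Omega$ and $\partial\Omega\setminus\Gamma$. For $\Lambda$ large in terms of $\eta$, the inequalities (4.13) therefore hold for the translated paths $\mathcal C_i+\Theta_tx_i-x_i$, with $4$ replaced by $3$. This has two consequences. First, $\psi(t)$ vanishes near $\partial\Omega\setminus\Gamma$. Second, the balls excluded in property 3 of Lemma 4.4 remain outside $\Omega$.

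The support of $\psi(t)$ lies in $\{\delta\le(R_0+4)r\}$. The points $\Theta_tx_i$ remain $\eta r/3$-separated, so at most $J=J(\eta)$ of the supports overlap at any point. Below, $C_2$ denotes constants that may also depend on $\eta$ and $\theta'$. Scaling and bounded overlap give

$$
\|\chi_r^{-1}\psi\|+r\|\nabla\psi\|+r^2\|\nabla^2\psi\|+r^{3/2}\|\nabla\psi\|_\Gamma\le C_2.\tag{4.15}
$$

For the first term, we used that the integral of $(r/\delta)^{1/2}$ over a ball of radius $O(r)$ is $\lesssim r^d$. This holds because $\Gamma$ lies in finitely many hyperplanes.

Consider the residual $g=\partial_t\psi-\mathbf w\cdot\nabla\psi-\epsilon\Delta\psi$. The contribution of $\psi_i$ is

$$
t_r^{-1}r^{-d/2}(\partial_t-\Delta)\Psi_i+\big(\mathbf b(\Theta_tx_i)-\mathbf w\big)\cdot\nabla\psi_i .
$$

On the support of $\psi_i$ in $\Omega$, we have $|\mathbf b(\Theta_tx_i)-\mathbf w|\lesssim Gr+\sqrt{G\epsilon}\lesssim\Lambda^{-1}\epsilon/r$. Property 3 of Lemma 4.4 then gives

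$$
\int_0^{t_r}\|g\|\,dt\le J^{1/2}\theta'+C_2\Lambda^{-1}.\tag{4.16}
$$

*Step 3: passage to continuous time.* Put $q(t)=e^{-tD}p$ and $f(t)=e^{-tD}\mathcal Lp$. Since $D$ is accretive, at every point of $\overline\Omega$ where these quantities are defined,

$$
|q|\le|p|,\qquad|\nabla q|\le|\nabla p|,\qquad|f|\le|\mathcal Lp|.\tag{4.17}
$$

The matrix $D$ commutes with the spatial operators. Hence $(\partial_tq,z)=a(q,z)-(f,z)$ for all $z\in V_h^n$.

Take $z=\Pi\psi$ and integrate over $(0,t_r)$. Integrating by parts in space gives

$$
|\mu|=\int_0^{t_r}\big[(f,\psi)-(q,g)-\epsilon(q,\partial_n\psi)_\Gamma-\mathcal E\big]\,dt,\tag{4.18}
$$

where, with $\tilde e=\Pi\psi-\psi$,

$$
\mathcal E=\epsilon(\nabla q,\nabla\tilde e)+(\mathbf w\cdot\nabla q,\tilde e)+s(q,\Pi\psi).
$$

Let $\sigma=(1+\delta/r)^4$, which is bounded on the elements meeting the support of $\psi$. By (4.6), (4.15), and the standard interpolation estimate,

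$$
\|\sigma\tilde e\|+h\|\sigma\nabla\tilde e\|\le C_2h^2r^{-2}.
$$

Since $G\le\epsilon/r^2$ and $h\le r$, the bound (2.1) gives $h|\mathbf w|\lesssim\epsilon(1+\delta/r)$. Apply (2.2) to $q$ with $\mathbf k=0$, and to $\Pi\psi$ with $\mathbf k$ the patch mean of $\nabla\psi$. We obtain

$$
|\mathcal E|\lesssim\epsilon\|\zeta_r\nabla p\|\Big(\|\sigma\nabla\tilde e\|+\frac{\|\sigma\tilde e\|}h+h\|\sigma\nabla^2\psi\|+\frac hr\|\sigma\nabla\psi\|\Big)\le C_2\,\frac hr\,\frac{n_r}{t_r}.
$$

Inserting this bound and (4.15)–(4.17) in (4.18) yields

$$
|\mu|\le\big(CJ^{1/2}\theta'+C_2\Lambda^{-1}\big)n_r+C_2\big(t_r\|\chi_r\mathcal Lp\|+r^{1/2}\|p\|_\Gamma\big).
$$

Combine this with (4.14). Choosing $\eta$, $\theta'$, and $\Lambda_\theta$ in that order makes the coefficient of $n_r$ at most $\theta$. $\square$

Summing over the scales gives the discrete parabolic Hardy–Rellich inequality. The factor $(\delta/r)^{1/4}$ in $\chi_r$ is what avoids a logarithmic loss.

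**Proposition 4.6.** *For all $p\in V_h^n$,*

$$
\epsilon\|\rho^{-2}p\|\lesssim F:=\|\mathcal Lp\|+\beta^{-1/2}\|p\|_\Gamma+G\|p\|.
$$

*Proof.* We have $\epsilon\|\nabla p\|^2\le(\mathcal Lp,p)$ and $\epsilon\le\beta^{-1/2}$. Friedrichs' inequality $\|p\|\lesssim\|\nabla p\|+\|p\|_\Gamma$ therefore gives

$$
\epsilon\|p\|\lesssim F.\tag{4.19}
$$

Let $\Lambda=\max\{\Lambda_0,\Lambda_\theta\}$, and let $r$ range over $2^j\Lambda\ell$, $j\ge0$. Summing geometric series pointwise gives, with constants independent of $\Lambda$,

$$
m_0^2\lesssim\sum_rr^{-4}\|p\|_{\Omega(r)}^2,\qquad\sum_rr^{-4}n_r^2\lesssim m^2,\qquad\sum_r\chi_r^2\lesssim1 .
$$

Moreover, $\epsilon^2\sum_rr^{-3}\lesssim\epsilon^2\ell^{-3}\le\beta^{-1}$.

Let $r_1=\min\{r_0,\Lambda^{-1}\sqrt{\epsilon/G}\}$, with $r_1=r_0$ if $G=0$. Lemma 4.5 applies to the scales $r\le r_1$. For the others, (4.19) gives

$$
\epsilon^2\sum_{r>r_1}r^{-4}\|p\|^2\lesssim(\epsilon r_0^{-2}+\Lambda^2G)^2\|p\|^2\lesssim\Lambda^4F^2 .
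$$

Together with (4.11), this yields

$$
\epsilon m_0\le C\theta\,\epsilon m+C_\theta'F\le C'\theta\,\epsilon m_0+C_\theta''F,
$$

where $C'$ is independent of $\theta$. Fix $\theta=1/(2C')$. Then $\epsilon m_0\lesssim F$, and $\|\rho^{-2}p\|\le9\Lambda^2m_0$ completes the proof. $\square$

### 4.7. Eigenvalue bounds

Assumption 2, applied in an $L^2$-orthonormal basis of $V_h$, gives

$$
\|p\|\le t_*\|\mathcal Lp\|,\qquad\|p\|\le t_*\|(\mathcal L+X)p\|.
$$

Write $\mathcal L=(\mathcal L+X)-X$. Proposition 4.3 then implies

$$
\|\mathcal Lp\|+\beta^{-1/2}\|p\|_\Gamma\lesssim(1+Gt_*)\,\|(\mathcal L+X)p\|.
$$

Conversely, $\|X_1p\|\lesssim\epsilon\|\rho^{-2}p\|$, so Proposition 4.6 and (4.7) imply

$$
\|(\mathcal L+X)p\|\lesssim(1+Gt_*)\big(\|\mathcal Lp\|+\beta^{-1/2}\|p\|_\Gamma\big).
$$

These two inequalities bound the quotient (4.2) on both sides, which proves our main result.

**Theorem 4.7.** *Let the domain and the quasi-uniform discretization be as in Section 2, with $h\le1$ and $\beta\epsilon^2\le1$, and let Assumptions 1 and 2 hold. Define $\widehat S$ by (4.1), (4.4), and (4.5). Then*

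$$
\lambda(\widehat S^{-1}S)\subset\Big[\frac1{C(1+Gt_*)^2},\ C(1+Gt_*)^2\Big].
$$

*The constant $C$ depends only on the geometry, the polynomial degree, the mesh and stabilization constants, $c$, $c'$, and an upper bound for $\mathrm{Pe}$.*

Combining the theorem with Sections 3 and 4.1 gives the following.

**Corollary 4.8.** *In the setting of Theorem 4.7, use any one of the time discretizations of Section 3. MINRES with preconditioner $\operatorname{diag}(I\otimes M,\widehat S)$ reduces the preconditioned residual by a factor $\mathrm{tol}$ in $O(\log(2/\mathrm{tol}))$ iterations, uniformly in $h$, $\beta$, and the time steps. The bound is also uniform in:*

- *$\epsilon$, $t_f$, and the number of stages, in case (a);*
- *$\epsilon$, in case (b), with no restriction on mesh Péclet numbers;*
- *$\epsilon$, in case (c), provided $h\max_\Gamma|\mathbf w|/\epsilon$ stays bounded.*

**Remark 1.** For distributed control with observation on $\Gamma$, eliminating the control and the adjoint leaves the matrix $I\otimes M_\Gamma+\beta\,\mathcal B^\top(I\otimes M)^{-1}\mathcal B$. This is $\beta S$ for the data $(D^\top,-\mathbf w)$. Theorem 4.7 thus also gives a two-sweep preconditioner for boundary observation with continuous finite elements.

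**Remark 2.** The constant $C$ is not explicit, because Lemma 4.4 is proved by duality. The preconditioner itself is explicit and involves none of the auxiliary parameters of the proof.

## 5. Computational Cost

The analysis so far assumes exact sweeps. For the heat equation we can also account for the inner solves. We use the theorem of Kyng and Sachdeva [12]. For a connected weighted graph with $k$ edges, it computes an approximate Cholesky factorization of the Laplacian in expected time $O(k\log^3k)$. With high probability, the factorization has $O(k\log^3k)$ nonzeros and approximates the Laplacian spectrally within the factors $\frac12$ and $\frac32$.

**Corollary 5.1.** *In the setting of Theorem 4.7, let $\mathbf w=0$ and $\epsilon=1$, fix $t_f$, and use Crank–Nicolson. Put $N=nn_x$. With high probability, the preconditioned residual can be reduced by a factor $\mathrm{tol}$ in*

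$$
O\big(N\log^3N\,\log(N/\beta)\,\log(2/\mathrm{tol})\big)
$$

*arithmetic operations.*

*Proof.* By (3.2), each sweep consists of $n$ solves with the symmetric positive definite matrix

$$
A_0=M+\tfrac\tau2\big(L+M_\Phi+\sqrt{h/\beta}\,M_\Gamma\big).
$$

Replace $A_0$ by a symmetric matrix $\widetilde A$ with $(1-\nu)A_0\preceq\widetilde A\preceq(1+\nu)A_0$. This changes $\mathcal B+\mathcal M$ by $\frac2\tau(I+Z)^{-1}\otimes(\widetilde A-A_0)$. Since $\|(I+Z)^{-1}\|_2\le n$, the corresponding change in $\mathcal L+X$ has norm at most

$$
2n\tau^{-1}\nu\,\lambda_{\max}(M^{-1}A_0),\qquad\text{where}\quad\lambda_{\max}(M^{-1}A_0)\lesssim1+\tau\big(h^{-2}+(\beta h)^{-1/2}\big).
$$

This is at most $1/(2t_*)$ for some $\nu$ with $\log(1/\nu)=O(\log(N/\beta))$. As $\|p\|\le t_*\|(\mathcal L+X)p\|$, the quadratic form of $\widehat S$ then changes by a factor in $[\frac14,\frac94]$.

We now approximate $A_0$ element by element, following [3]. Each local stiffness matrix is spectrally equivalent to a scaled graph Laplacian. Each local mass matrix, weighted or on $\Gamma$, is spectrally equivalent to its diagonal, because $\Phi$ varies by a bounded factor on an element. Thus $A_0$ is uniformly equivalent to a sparse graph Laplacian with one grounded vertex.

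Using the factorization of [12] as a preconditioner, $O(\log(1/\nu))$ steps of damped Richardson iteration define a suitable $\widetilde A^{-1}$. The mass matrix solves and the products with $\mathcal A$ cost $O(N)$. Corollary 4.8 bounds the number of outer iterations. $\square$

## 6. Conclusions

The matching strategy extends to parabolic Neumann boundary control, provided the matching term reaches into the domain. An inverse-square reaction coefficient, cut off at the length $\max\{h,(\beta\epsilon^2)^{1/3}\}$, gives eigenvalue bounds that are uniform in the mesh-size, the time steps, and the regularization parameter on quasi-uniform meshes. The bounds hold for Crank–Nicolson and for Gauss and Radau IIA methods of any fixed order. They are uniform in the diffusion coefficient when the wind vanishes on the control boundary.

We have not performed numerical experiments, and the size of the constants remains to be measured. Our analysis also leaves open robustness for slip flows at unbounded wall Péclet number, graded meshes, Dirichlet control, and inequality constraints.
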